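# Parametric Bandits: The Price of a Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare generalized linear bandits with linear bandits, uniformly over all fixed finite arm sets and all parameter sets. Rewards and linear predictors are bounded, and the link is known, increasing and bi-Lipschitz. The *price* of one reward model relative to another is the worst-case ratio of their minimax regrets. We show that it is governed by a one-armed quantity: the expected number of rewards from the first model needed to simulate one reward from the second. For continuous models with finite, full support, the price is bounded if and only if an exact simulator of bounded expected cost exists. For links with values in $(0,1)$, we deduce upper and lower bounds in terms of the second modulus of smoothness. A Hölder continuous second derivative makes generalized linear and linear bandits equivalent up to a link-dependent constant. For $1\le s<2$, the worst link of smoothness $s$ has price $T^{(2-s)/(2+s)}$ at horizon $T$, up to a logarithmic factor. The lower bounds use specially constructed parameter sets whose dimension grows with $T$.

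**Keywords:** multi-armed bandit, generalized linear models, minimax regret, comparison of experiments, Bernoulli factory.

## 1 Introduction

In a parametric bandit problem, the rewards of many arms are tied together by one unknown parameter $\theta$. Arm $a$ has a known feature vector $m_a$, and in the linear model [2, 3] its mean reward is $m_a'\theta$. Filippi, Cappé, Garivier and Szepesvári [1] introduced the generalized linear model, in which the mean is $\mu(m_a'\theta)$ and $\theta$ lies in an arbitrary closed set. They extended the optimistic linear algorithm to this model, and pointed out that the extension is not automatic.

Since then, results have been carried from the linear to the non-linear case one at a time: finite-arm bounds [4], Thompson sampling [5] and low-rank parameters [6] are examples. For the logistic link, the dependence on the slope has been greatly sharpened [7, 8]. The transfer often leaves additional terms. Mason, Jun and Jain [9] obtain one of order $d^2$ in dimension $d$, relate it to the bias of maximum likelihood, and ask whether logistic bandits are intrinsically harder than linear ones.

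In this article we ask the question behind these works: *by how much can a change of link alter the difficulty of a bandit problem?* We treat all fixed finite arm sets and all parameter sets at once, with predictors in a fixed compact interval.

Our first contribution is a comparison theorem for reward models with finite support. One way to transfer an algorithm is to pull each requested arm several times and turn the outcomes into one reward of the kind the algorithm expects. This ignores the features, the parameter set and all earlier data. We prove that it is nevertheless essentially optimal in the worst case over problems (Theorems 1 and 2). In particular, whenever the minimax regrets of two models satisfy a constant-factor inequality on all problems, such a simulation exists.

Our second contribution is to evaluate the price of a link (Theorem 3). The threshold lies at two derivatives. Above it the link costs a constant. Below it the cost can be polynomial in the horizon, even for continuously differentiable links as in [1], and a single interior kink costs about $T^{1/3}$. To our knowledge, neither the converse to simulation nor this threshold has appeared before.

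The comparison theorem is a bandit analogue of Blackwell's theorem [10], and it too rests on a separating hyperplane. Simulators for coins are known as Bernoulli factories [11, 12, 13], and were used for black-box reductions in mechanism design by [14]. Our upper bounds rely on these constructions and on randomized telescoping [15]. The main work lies in the lower bounds. There we adapt the approximate-address idea that Ben-David and Blais [16] used in query complexity, and we compare transcripts as in [17].

Section 2 defines the price and the simulation cost. Section 3 gives the reduction, and Section 4 states the results. Section 5 treats two examples. All proofs are in Appendix A.

## 2 Reward Models, Simulators

Fix an interval $I=[v_{\min},v_{\max}]$. A *structure* $\mathcal S$ consists of a finite arm set $\mathsf A$, vectors $m_a\in\mathbb R^d$, and a nonempty closed set $\Theta\subset\mathbb R^d$ such that every *index* $m_a'\theta$ lies in $I$. The dimension is unrestricted. A *reward model* is a known family $P=(P_v)_{v\in I}$ of distributions. Playing $a$ yields an independent draw from $P_{m_a'\theta}$. All models satisfy the following assumption.

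**Assumption 1.** *The laws $P_v$ have a common finite support $\mathcal X\subset[0,1]$, and $v\mapsto P_v(x)$ is positive and continuous for each $x\in\mathcal X$. The mean $\mu(v)$ of $P_v$, called the link, is increasing and bi-Lipschitz.*

Write $\mathfrak R_T(P,\mathcal S)$ for the infimum over policies of the supremum over $\theta\in\Theta$ of

$$\mathbb E\sum_{t=1}^T\Big(\max_a\mu(m_a'\theta)-\mu(m_{A_t}'\theta)\Big).$$

This framework covers the semi-parametric model of [1], where rewards are only known to lie in $[0,1]$ and to have the prescribed conditional mean, provided that $\mu(I)\subset(0,1)$. Indeed, the agent may replace a reward $R_t$ by a bit equal to one with probability $R_t$. That model therefore has the same minimax regret as the Bernoulli model with link $\mu$. The linear bandit is the case of an affine link.

Let $Q$ be a second model, with support $\mathcal Y$ and link $\nu$. The *price* of $P$ relative to $Q$ is

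$$\Pi_T(P|Q)=\sup_{\mathcal S}\frac{\mathfrak R_T(P,\mathcal S)}{1+\mathfrak R_T(Q,\mathcal S)}.$$

We denote by $c_-$ and $c_+$ the infimum and supremum of $(\mu(v)-\mu(w))/(\nu(v)-\nu(w))$ over $v\ne w$.

A *simulator* is a randomized procedure that reads independent draws from $P_v$ without knowing $v$, stops after $N\ge0$ draws, and outputs $Y\in\mathcal Y$. It is *$(\eta,\lambda)$-good on $V\subset I$* if

$$\max_{y}|\mathbb P_v(Y=y)-Q_v(y)|\le\eta\quad\text{and}\quad\mathbb E_vN\le\lambda\qquad\text{for all }v\in V.$$

The *simulation cost* $\lambda_V(\eta)\in[0,\infty]$ is the infimum of the $\lambda$ for which such a simulator exists. Its definition involves no features, parameter set or horizon.

For $v_{\min}<b<v_{\max}$, put $I_b=[v_{\min},b]$. The positive constants $c,C$ may change from line to line. They depend only on the two models and, where it appears, on $b$.

## 3 The Relay Algorithm

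Suppose that the environment follows $P$, and that we have a policy Alg designed for $Q$.

**Algorithm 1** Relay

> **Input:** horizon $T$, integer $B\ge1$, a simulator, a policy Alg with horizon $n=\lceil T/B\rceil$.
>
> **for** $s=1,\dots,n$, stopping when $T$ pulls have been made, **do**
>
> 1. Ask Alg for an arm $a$.
> 2. Pull $a$ and feed its rewards to the simulator until it outputs $Y$.
> 3. If fewer than $B$ pulls were used, pull $a$ until there have been $B$.
> 4. Give $Y$ to Alg as its reward.

### 3.1 Discussion

**Dependence on the structure.** Only Alg sees the features and the parameter set. Any use it makes of sparsity, low rank or the geometry of the arms is inherited.

**Exact and approximate simulation.** With an exact simulator, Alg faces precisely the model $Q$, and one may take $B=1$. A simulator with error $\eta$ can be much cheaper, but the error becomes detectable after about $\eta^{-2}$ rounds. Step 3 keeps the number of rounds seen by Alg below this level.

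**Side information.** The reduction needs to pull an arm repeatedly. It applies to the fixed arm sets of [1], and we make no claim about arm sets that change over time.

## 4 Theoretical Analysis

We first relate the price to the simulation cost, at a finite horizon and then in the limit. We then evaluate it for generalized linear bandits.

### 4.1 Finite-Time Bounds

**Theorem 1 (Finite-Time Comparison).** *Let $P,Q$ satisfy Assumption 1, and let $v_{\min}<b<v_{\max}$. For all $T\ge2$ and $\eta>0$,*

$$c\min\left\{\lambda_{I_b}(\eta),\frac{T\eta^2}{\log T}\right\}\ \le\ 1+\Pi_T(P|Q)\ \le\ C\left(1+\lambda_I(\eta)+T\eta^2\log T\right).$$

*The lower bound remains true if the price is restricted to structures whose dimension and number of arms are at most $T^C$.*

The lower bound omits a neighbourhood of $v_{\max}$ because arms with such indices cause little regret.

Its proof starts from a certificate that simulation is expensive, namely a score on which cheap simulators do worse than a true draw from $Q$. We create many *probe* arms, and hide the high rewards behind addresses that have a good total score. Under $Q$, one pull of each probe gives such an address. Under $P$, any policy that finds one contains a simulator, and must pay for it.

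### 4.2 Asymptotic Price

In the limit, the logarithms and the restriction to $I_b$ disappear, and the constants are explicit.

**Theorem 2 (Completeness of Simulation).** *Let $P,Q$ satisfy Assumption 1. Then, with infinite values allowed,*

$$c_-\,\lambda_I(0)\ \le\ \liminf_{T\to\infty}\Pi_T(P|Q)\ \le\ \sup_{T}\Pi_T(P|Q)\ \le\ c_+\,(1+\lambda_I(0)).$$

*Consequently, the following statements are equivalent.*

1. *The price $\Pi_T(P|Q)$ is bounded in $T$.*
2. *There is an exact simulator with $\sup_{v\in I}\mathbb E_vN<\infty$.*
3. *There are a simulator and a constant $C$ such that, for every structure, policy Alg, parameter $\theta$ and horizon, the expected regret of Algorithm 1 under $P$, with $B=1$, is at most $C$ times that of Alg under $Q$.*

Statement 1 only compares minimax values, and allows a different method for each structure. Statement 3 provides a single reduction that works parameter by parameter. When the models have the same link and differ only in their noise, $c_-=c_+=1$, so the theorem determines the asymptotic price to within an additive one.

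### 4.3 The Price of a Link

Let $\mu,\ell:I\to(0,1)$ be links, with $\ell$ affine. We identify them with their Bernoulli models. The second modulus of smoothness of a function $f$ on an interval $V$ is

$$\omega_V(f,t)=\sup\{|f(x+u)-2f(x)+f(x-u)|:\ 0\le u\le t,\ x\pm u\in V\}.$$

Define

$$\Psi_T(V)=1+\inf_{0<t\le1}\left\{\frac{\omega_V(\mu,t)}{t^2}+T\,\omega_V(\mu,t)^2\right\}.$$

**Theorem 3 (Generalized Linear versus Linear).** *Let $\mu:I\to(0,1)$ be increasing and bi-Lipschitz, and let $\Pi_T$ denote either $\Pi_T(\mu|\ell)$ or $\Pi_T(\ell|\mu)$.*

*(a) For $v_{\min}<b<v_{\max}$ and all $T\ge2$,*

$$\frac{c\,\Psi_T(I_b)}{\log T}\le1+\Pi_T\le C\,\Psi_T(I)\log T.$$

*The lower bound needs only polynomially many arms.*

*(b) If $\mu$ has a Hölder continuous second derivative, then $\Pi_T$ is bounded.*

*(c) If $\Pi_T$ is bounded, then $\mu$ has a Lipschitz first derivative.*

In particular, a Lipschitz derivative gives a price of $O(\log T)$. A link of *smoothness* $s\in[1,2)$, meaning $\omega_I(\mu,t)=O(t^s)$, has price $O(T^{(2-s)/(2+s)}\log T)$. Every bi-Lipschitz link therefore has price $O(T^{1/3}\log T)$.

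## 5 Examples

In both examples, $I=[-1,1]$ and $\ell(v)=1/2+v/4$.

### 5.1 Logistic and Probit Links

These links are smooth. By Theorems 2 and 3(b), upper bounds on expected regret and minimax lower bounds pass between them and the linear model with bounded rewards. The loss is a constant factor that does not depend on the structure.

For instance, take $K$ arms and a parameter in the Euclidean unit ball. For linear bandits with 1-sub-Gaussian noise, there are policies with expected regret at most $288\,d\sqrt T$ [19, Theorem 1] and $O(\sqrt{dT\log(KT)})$ [20]. Applying them to the rescaled simulated rewards $2Y-1$ gives

$$\mathfrak R_T(\mu,\mathcal S)\le C\min\left\{d\sqrt T,\ \sqrt{dT\log(KT)}\right\}\qquad(T\ge2),$$

with no additive term. For a fixed range of indices, logistic bandits are thus no harder than linear bandits in high dimension. The constant depends on that range, so this does not replace the slope-sensitive bounds of [7, 8, 9].

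### 5.2 A Link with One Singular Point

Let $\mu(v)=1/2+v/4+\epsilon|v|^s$, where $1\le s<2$ and $0<\epsilon\le1/16$. Its modulus is of order $t^s$ on both $I$ and $I_{1/2}$. By Theorem 3(a), its price is $T^{(2-s)/(2+s)}$ up to a logarithmic factor, in both directions. A link can thus make some problems polynomially harder and others polynomially easier.

Now take $s=1$ and a small fixed $\epsilon$. All gaps, and all Kullback–Leibler divergences between reward laws, agree in the two models within a factor $1+O(\epsilon)$. Yet on a structure with polynomially many arms, the minimax regrets differ by a factor of at least $cT^{1/3}/\log T$. Hence no complexity measure that changes by only a constant factor under such perturbations can determine minimax regret up to factors polylogarithmic in $K$ and $T$. This is consistent with general bounds such as those of [18], which also involve the logarithm of the size of the model class.

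## 6 Conclusions

For fixed arms and finitely supported rewards, the worst-case cost of changing the reward model is governed by the cost of simulating one reward. This explains why linear bandit results extend to the usual smooth links, and shows that a slope condition alone cannot guarantee such an extension. Our hard parameter sets are finite and non-convex. It would be interesting to determine the price when $\Theta$ must be convex, and to extend the comparison theorem to unbounded rewards.

## A Supplementary Material: Proofs

Section A.1 analyzes Algorithm 1. Sections A.2–A.4 construct the hard structures, and Section A.5 estimates the simulation cost for coins. The theorems follow in Section A.6.

### A.1 Regret of the relay algorithm

**Proposition 1.** *Run Algorithm 1 with a simulator that is $(\eta,\lambda)$-good on $I$. Let $R$ be the expected $n$-round regret of Alg under $Q$ at the same parameter. If $\eta=0$, the expected regret of Algorithm 1 is at most $c_+(B+\lambda)R$. There is a constant $c_1>0$ such that, if $T\ge2$ and $n\eta^2\le c_1/\log T$, it is at most $c_+(B+\lambda)(eR+1)$.*

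*Proof.* Complete all $n$ blocks, ignoring the horizon. They contain at least $T$ pulls, so this can only increase the regret. Given the past and its arm, a block has expected length at most $B+\lambda$. The expected regret is therefore at most $c_+(B+\lambda)\widetilde{\mathbb E}G$. Here $G\in[0,n]$ is the sum of the $\nu$-gaps of the arms requested by Alg, and the tilde refers to simulated rewards. If $\eta=0$, then $\widetilde{\mathbb E}G=R$.

In general, let $q=\min_{v,y}Q_v(y)>0$. Let $\Lambda$ be the likelihood ratio of the simulated transcript with respect to the transcript under $Q$. For small $c_1$ we have $\eta\le q/2$. Each of the $n$ increments of $\log\Lambda$ is then at most $2\eta/q$ in absolute value. Its conditional mean is a Kullback–Leibler divergence, and is at most $|\mathcal Y|\eta^2/q$ by the $\chi^2$ bound.

For small $c_1$ these means sum to at most $1/2$, and Azuma's inequality gives

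$$\widetilde{\mathbb P}(\Lambda>e)\le\exp\left(-\frac{q^2}{32n\eta^2}\right)\le\frac1T.$$

Hence $\widetilde{\mathbb E}G\le eR+n/T\le eR+1$. ∎

### A.2 A certificate for the cost of simulation

Put $\Delta(v)=\nu(v_{\max})-\nu(v)\in[0,1]$.

**Lemma 1.** *(i) If $\lambda_V(\eta)$ is finite, the infimum defining it is attained.*

*(ii) If $\lambda<\lambda_I(0)$, then $\lambda<\lambda_{I_b}(\eta)$ for some $b<v_{\max}$ and $\eta\in(0,1]$.*

*(iii) Let $\eta>0$ and $0<\lambda<\lambda_{I_b}(\eta)$. There are a finitely supported law $\pi$ on $I_b$ and a score $z(v,y)\in[-1,1]$ with the following property. Every simulator with bounded $N$, run at a random index $v\sim\pi$, satisfies*

$$\frac{\bar z-\mathbb E\,z(v,Y)}{\eta}+\frac{\mathbb E[\Delta(v)N]}{\lambda}\ \ge\ \bar\Delta,\tag{1}$$

*where $\bar z=\sum_{v,y}\pi(v)Q_v(y)z(v,y)$ and $\bar\Delta=\sum_v\pi(v)\Delta(v)$.*

*Proof.* Consider a procedure fed with a finite word $w$ over $\mathcal X$. Let $u(w)$ be the probability that it reads all of $w$ and asks for more. Let $s(w,y)$ be the probability that it stops exactly at the end of $w$ with output $y$. These numbers satisfy

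$$u(\emptyset)+\sum_ys(\emptyset,y)=1,\qquad u(wx)+\sum_ys(wx,y)=u(w)\quad(x\in\mathcal X).$$

Conversely, every nonnegative solution defines a procedure, possibly one that does not halt. The solutions form a convex set that is compact in the product topology.

Write $P_v(w)$ for the product probability of $w$. The function $\mathbb E_vN=\sum_wP_v(w)u(w)$ is lower semicontinuous, jointly in $v$ and the procedure. Where it is at most $\lambda$, the function $\mathbb P_v(Y=y)=\sum_wP_v(w)s(w,y)$ is jointly continuous, because words longer than $n$ contribute at most $\lambda/n$. Thus the procedures that are $(\eta,\lambda)$-good at a given $v$ form a compact set. Moreover, goodness at all $v<v_{\max}$ implies goodness at $v_{\max}$.

Claim (i) follows by intersecting over $\lambda\downarrow\lambda_V(\eta)$. If (ii) failed, intersecting over $b\uparrow v_{\max}$ and $\eta\downarrow0$ would give a simulator that is $(0,\lambda)$-good on $I$, a contradiction.

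For (iii), compactness gives a finite $V_0\subset I_b$ on which no simulator is $(\eta,\lambda)$-good. The vectors $(\mathbb P_v(Y=y),\mathbb E_vN)_{v\in V_0,\,y\in\mathcal Y}$ of simulators with bounded $N$ form a convex set. It is disjoint from the convex set $\{|p_{v,y}-Q_v(y)|\le\eta,\ n_v\le\lambda\}$, in which the $n_v$ are unbounded below. Separation yields coefficients $\alpha_{v,y}\in\mathbb R$ and $\beta_v\ge0$, not all zero, such that every such simulator satisfies

$$\sum_{v,y}\alpha_{v,y}\frac{Q_v(y)-\mathbb P_v(Y=y)}{\eta}+\sum_v\beta_v\frac{\mathbb E_vN}{\lambda}\ge\sum_ve_v,\qquad e_v=\beta_v+\sum_y|\alpha_{v,y}|.$$

Rescale the coefficients so that $\pi(v)=e_v/\Delta(v)$ sums to one. On its support, set $z(v,y)=\alpha_{v,y}/\pi(v)$. Then $|z|\le1$, $\beta_v\le\pi(v)\Delta(v)$ and $\sum_ve_v=\bar\Delta$, which gives (1). ∎

### A.3 Probes and doors

Fix $b$, $\eta\in(0,1]$ and $0<\lambda<\lambda_{I_b}(\eta)$, and take $\pi,z$ from Lemma 1. Let $\gamma\in(0,1/2]$, and put

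$$g_0=\min\{\mu(v_{\max})-\mu(b),\ \Delta(b)\},\qquad\delta=\gamma\eta g_0/4.$$

Note that $0<g_0\le\bar\Delta$. In this section and the next, the integers $T$ and $k$ satisfy

$$T\ge16,\qquad10\,\delta^{-2}\log T\le k\le T.\tag{2}$$

In particular, $\delta\ge T^{-1/2}$. By Hoeffding's inequality, an average of $k$ independent $[-1,1]$-valued variables deviates from its mean by $\delta$ on a given side with probability at most $e^{-k\delta^2/2}\le T^{-5}$.

Call $\mathbf v\in(\operatorname{supp}\pi)^k$ *typical* if

$$\frac1k\sum_{i,y}Q_{v_i}(y)z(v_i,y)\ge\bar z-\delta\qquad\text{and}\qquad\frac1k\sum_i\Delta(v_i)\le\bar\Delta+\delta.$$

A draw from $\pi^{\otimes k}$ is typical with probability at least $1-2T^{-5}$.

The structure $\mathcal S_1$ has $k$ *probes*, with indices $v_1,\dots,v_k$, and one *door* for each word $\mathbf y\in\mathcal Y^k$. A door is *open* if

$$Z(\mathbf y):=\frac1k\sum_iz(v_i,y_i)\ge\bar z-2\delta.$$

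Open doors have index $v_{\max}$, and the others have index $v_{\min}$. The features are the canonical basis, and $\Theta$ consists of the index vectors arising from typical $\mathbf v$. For each of these an open door exists, by the first typicality condition.

A *search* is a randomized procedure that makes at most $T$ pulls under $P$ and is stopped when it pulls an open door. Its *cost* is $\sum_i\Delta(v_i)N_i$, where $N_i$ counts its pulls of probe $i$.

**Lemma 2.** *Suppose that, for every typical $\mathbf v$, a search finds an open door with probability at least $1-\gamma$ and has expected cost at most $D$. Then $D\ge(1-\gamma)^2\lambda k\bar\Delta-1$.*

*Proof.* Repeat the search independently until it succeeds, at most $T$ times. This *real run* makes at most $T^2$ pulls. For typical $\mathbf v$, it fails with probability at most $2^{-T}$ and has expected cost at most $D/(1-\gamma)$.

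Draw $\mathbf v\sim\pi^{\otimes k}$. Define the *blind run* as the same repeated search with every door answered as if it were closed. Let $\sigma$ be the first step at which it selects a door that is in fact open, with $\sigma=\infty$ if there is none. For typical $\mathbf v$, couple the two runs so that they agree up to this selection.

Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ observations of the blind run. The likelihood of these observations factorizes over the probes. Hence $v_1,\dots,v_k$ are independent given $\mathcal F_t$. Let $\tau$ be the first step $t$ at which the selected arm is a door $\mathbf y$ with

$$\mathbb E[Z(\mathbf y)\mid\mathcal F_{t-1}]\ge\bar z-3\delta,$$

and put $\tau=\infty$ if there is none. By Hoeffding's inequality, a door selected before $\tau$ is open with conditional probability at most $T^{-5}$. Thus $\mathbb P(\sigma<\tau)\le T^{-3}$. Consequently, $\mathbf v$ is typical and $\tau\le\sigma<\infty$, except on an event of probability at most

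$$2T^{-5}+2^{-T}+T^{-3}\le T^{-2}.$$

Stop the blind run at $\tau$ and output the selected door $\mathbf Y$. If $\tau=\infty$, output a fixed word at the end of the run. Let $N_i'$ count its pulls of probe $i$. The event $\{\tau=t\}$ belongs to $\mathcal F_{t-1}$, we have $|Z|\le1$, and the cost never exceeds $T^2$. Therefore

$$\mathbb EZ(\mathbf Y)\ge\bar z-3\delta-2T^{-2}\ge\bar z-4\delta,\qquad\mathbb E\sum_i\Delta(v_i)N_i'\le\frac D{1-\gamma}+1.$$

For each $i$, the pair $(N_i',Y_i)$ is produced by a simulator with bounded stopping time. That simulator draws the other indices from $\pi$, generates their rewards and the closed-door rewards itself, and uses its input for probe $i$. The stopping rule depends only on the observations, so it does not need to know $v_i$. Averaging (1) over $i$ gives

$$\frac{4\delta}\eta+\frac1{k\lambda}\left(\frac D{1-\gamma}+1\right)\ge\bar\Delta.$$

Since $4\delta/\eta=\gamma g_0\le\gamma\bar\Delta$, the claim follows. ∎

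**Proposition 2.** *Under (2),*

$$\mathfrak R_T(Q,\mathcal S_1)\le(1+\gamma)k\bar\Delta+1,$$

$$\mathfrak R_T(P,\mathcal S_1)\ge\min\left\{\gamma g_0T,\ c_-\big((1-\gamma)^2\lambda k\bar\Delta-1\big)\right\}.$$

*Proof.* Under $Q$, pull each probe once, and then play the door spelled by the observed rewards for all remaining rounds. By typicality, the probes cause regret at most $k(\bar\Delta+\delta)\le(1+\gamma)k\bar\Delta$. The door is closed with probability at most $T^{-5}$.

Under $P$, consider a policy with worst-case regret $R\le\gamma g_0T$. Every arm other than an open door has gap at least $g_0$. The policy therefore finds an open door with probability at least $1-\gamma$. Probe $i$ has gap at least $c_-\Delta(v_i)$, so the expected cost of this search is at most $R/c_-$. Apply Lemma 2. ∎

### A.4 Reducing the number of arms

We replace the exponentially many doors by a graph that adds up the score while hiding its partial sums. Take $\gamma=1/2$ and $r=\lceil\log T\rceil$.

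**Proposition 3.** *Suppose that (2) holds and $k=rL$ for an integer $L$. There is a structure $\mathcal S_2$, with dimension and number of arms at most $T^C$, such that*

$$\mathfrak R_T(Q,\mathcal S_2)\le Ck,\qquad\mathfrak R_T(P,\mathcal S_2)\ge\min\left\{\frac{g_0T}4,\ \frac{c_-}2\Big(\frac{\lambda k\bar\Delta}4-1\Big)\right\}.$$

*Proof.* **Construction.** Let $M=T^3$, $W=T^7$ and $\Sigma=\mathbb Z_{2kT+1}\times\mathbb Z_M$, so that $|\Sigma|\le3T^5$. Represent the first coordinate in $\{-kT,\dots,kT\}$. An instance is specified by a typical $\mathbf v$, numbers $\rho(i,y)\in\mathbb Z_M$, and injections $\phi_1,\dots,\phi_L:\Sigma\to\{1,\dots,W\}$.

The symbol $y$ in position $i$ has *increment* $(\lfloor Tz(v_i,y)\rfloor,\rho(i,y))\in\Sigma$. The *state* of a word is the sum of its increments. The *name* of a state $s$ in layer $l\ge1$ is $\phi_l(s)$. Layer $0$ contains only the zero state, with name $1$.

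For $0\le l<L$, $1\le u\le W$ and $x\in\mathcal Y^r$, define a *pointer* as follows. If $u$ names a state $s$ in layer $l$, add to $s$ the increments of $x$ in positions $lr+1,\dots,(l+1)r$. The pointer is the name of the result in layer $l+1$. If $u$ names no state, the pointer is $\bot$.

Fix a binary code with $W+1$ words, length $C\log T$ and relative distance at least $1/4$. A random code has this property with positive probability when $C$ is large. The arms are of three kinds:

- The $k$ probes are as before.
- Each pointer has one arm per bit of its codeword. The index is $v_{\min}$ for a zero and $b$ for a one.
- Each $u\le W$ has a terminal arm. It is a *prize*, with index $v_{\max}$, if $u$ names a state in layer $L$ whose first coordinate is at least $kT(\bar z-2\delta)$. Otherwise its index is $v_{\min}$.

There are at most $T^C$ arms, and we again use canonical features. A prize always exists, and every other arm has gap at least $g_0$. Since scores are rounded down, a word of length $k$ that leads to a prize is an open door of $\mathcal S_1$. Conversely, a word leads to a prize if $Z(\mathbf y)\ge\bar z-3\delta/2$, because $1/T\le\delta/2$.

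**Upper bound.** Under $Q$, pull each probe once and follow the $L$ pointers given by the observed word. Decode each pointer by pulling its arms once and choosing the codeword with the nearest mean vector. Since $\nu(b)>\nu(v_{\min})$, Hoeffding's inequality and a union bound make the error probability at most $T^{-2}$ per pointer, for large $C$. The observed word has score below $\bar z-3\delta/2$ with probability at most $e^{-k\delta^2/8}\le1/T$. Playing the resulting terminal arm thereafter gives total regret at most $k+CL\log T+2=O(k)$.

**Lower bound.** Consider a policy under $P$ with worst-case regret $R\le g_0T/4$. We may reveal the entire pointer whenever one of its arms is pulled, and reveal whether a pulled terminal arm is a prize. The policy can generate the corresponding rewards itself.

We turn the policy into a search in $\mathcal S_1$ by emulating the graph. Pulls of probes are forwarded. Initially only the empty word has a name, which is $1$ in layer $0$. Other queries are answered as follows.

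- A pointer query $(l,u,x)$ receives $\bot$ unless $u$ has been assigned to a word $w$ in layer $l$.
- If it has, the answer is the name of $wx$. When $wx$ has no name yet, choose one uniformly among those that have not appeared in layer $l+1$, in either a query or an answer.
- Terminal arms are always reported not to be prizes.

Whenever a word of length $k$ receives a name, the search pulls that door. It makes at most one pull per round.

Fix a typical $\mathbf v$ and the internal randomness of the policy. Take an emulated transcript of length at most $T$ in which no open door has been named. Suppose that it names $j\le T$ nonempty words. The random names contribute a factor at most $(W-T)^{-j}$ to its probability.

Now draw $\rho$ and the injections uniformly and independently in $\mathcal S_2$. The true graph gives the answers in this transcript if the following three events hold.

1. Distinct named words of the same length have distinct states. Each pair has equal second coordinates with probability $1/M$, so this event has probability at least $1-T^2/M$.
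2. These states receive the names in the transcript. Given the first event, this has probability at least $W^{-j}$.
3. No queried but unassigned name belongs to a state of its layer. Given the first two events, this has probability at least $1-T|\Sigma|/(W-T)$.

The probe rewards contribute the same factor in both experiments. The ratio of the true to the emulated probability of the transcript is therefore at least

$$\left(1-\frac{T^2}M\right)\left(1-\frac TW\right)^T\left(1-\frac{T|\Sigma|}{W-T}\right)\ge\frac12.\tag{3}$$

In $\mathcal S_2$, the policy pulls no prize with probability at most $1/4$. By (3), the search fails with probability at most $1/2$. Its cost in round $t$ is determined by the first $t-1$ rounds, and is incurred only if no open door has been named in them. Applying (3) to these transcripts and summing over $t$ bounds its expected cost by $2R/c_-$. Lemma 2 completes the proof. ∎

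### A.5 The cost of simulating a coin

Let $P,Q$ be Bernoulli models with links $\mu,\nu$. Put $h=\nu\circ\mu^{-1}$ and $J=\mu(I)$. For a compact interval $V\subset I$, write $\Omega_V(t)=\omega_{\mu(V)}(h,t)$. Second moduli satisfy $\omega(nt)\le n^2\omega(t)$ for integers $n$ [21, Chapter 2]. Hence

$$\omega(u)/u^2\le4\,\omega(t)/t^2\qquad(u\ge t).\tag{4}$$

**Lemma 3.** *Let $0<t\le1$.*

*(i) If $\eta\le\Omega_V(t)/8$, then $\lambda_V(\eta)\ge c\,\Omega_V(t)/t^2$.*

*(ii) If $h$ is not affine, then $\lambda_I(C\Omega_I(t))\le C\log(2/t)\,\Omega_I(t)/t^2$.*

*Proof.* (i) Choose $p$ and $u\le t$ attaining $\Omega_V(t)$. Take a simulator that is $(\eta,\lambda)$-good on $V$, and let $f(p)$ be its probability of returning one when the input bits have mean $p$. Then

$$|f(p+u)-2f(p)+f(p-u)|\ge\Omega_V(t)-4\eta\ge\Omega_V(t)/2.$$

For input bits $X_j$, put $\xi_j=(X_j-p)/(p(1-p))$. The likelihood ratios of $p\pm u$ against $p$ at the stopping time are $\Lambda_\pm=\prod_{j\le N}(1\pm u\xi_j)$. Their average $\bar\Lambda$ has mean one under $p$, since $N$ is almost surely finite at all three points. The arithmetic-geometric mean inequality gives

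$$\bar\Lambda\ge\prod_{j\le N}\sqrt{1-u^2\xi_j^2}\ge1-u^2\sum_{j\le N}\xi_j^2.$$

By Wald's identity,

$$\frac{\Omega_V(t)}4\le\big|\mathbb E_p[(\bar\Lambda-1)Y]\big|\le\mathbb E_p(1-\bar\Lambda)_+\le\frac{t^2\lambda}{p(1-p)}.$$

The claim follows because $J$ is a compact subset of $(0,1)$.

(ii) We first extend $h$ to $\mathbb R$. Subtract its chord, extend the remainder $f$ by repeated odd reflection at the endpoints, and add the chord back. Consider a second difference of step $u\le|J|/2$ that crosses a reflection point. Place that point at $0$, and assume by symmetry that the centre is $x\in[0,u)$. Since $f(0)=0$, the second difference equals

$$[f(u+x)-2f(u)+f(u-x)]+2[f(u)-2f(u/2)+f(0)]-2[f(x)-2f(u/2)+f(u-x)].$$

Its absolute value is thus at most $5\Omega_I(u)$.

Compose the extension with a smooth function that has bounded derivatives, equals the identity on $\nu(I)$, and takes values in $[\zeta,1-\zeta]$ for some $\zeta>0$. This gives a Lipschitz extension $g$ of $h$ such that

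$$\omega_{\mathbb R}(g,u)\le C(\Omega_I(u)+u^2)\le C\,\Omega_I(u)\qquad(u\le|J|/2).$$

The last step uses (4) and the fact that $h$ is not affine.

Every random variable $X$ with variance at most $u^2$ satisfies

$$|\mathbb Eg(X)-g(\mathbb EX)|\le\tfrac32\,\omega_{\mathbb R}(g,u).\tag{5}$$

Indeed, the function $g_u(x)=\int_{-1}^1g(x+us)(1-|s|)\,ds$ satisfies $|g_u-g|\le\omega_{\mathbb R}(g,u)/2$ and $|g_u''|\le\omega_{\mathbb R}(g,u)/u^2$. Taylor's formula for $g_u$ gives (5).

Let $\bar X_n$ be the mean of the first $n$ input bits, and let $n_j=2^jn_0$. Following the doubling scheme of [12], define

$$G_j=g(\bar X_{2n_j})-\mathbb E[g(\bar X_{n_j})\mid\bar X_{2n_j}].$$

The conditional law is hypergeometric, so $G_j$ can be computed without knowing the input mean $p$. That law has mean $\bar X_{2n_j}$ and variance at most $1/n_j$. By (5), $|G_j|\le\zeta w_j$, where

$$w_j=\frac3{2\zeta}\,\omega_{\mathbb R}(g,n_j^{-1/2}).$$

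As $g$ is Lipschitz, we can fix $n_0\ge4/|J|^2$ so that $\sum_jw_j\le1$. Let $L$ be the first integer with $n_L\ge t^{-2}$.

The simulator selects level $j<L$ with probability $w_j$, and otherwise selects no level. It computes $U=g(\bar X_{n_0})$, adding $G_j/w_j$ if level $j$ was selected. Then $U\in[0,1]$, and the simulator returns one with probability $U$.

By telescoping, $\mathbb EU=\mathbb Eg(\bar X_{n_L})$. By (5), this is within $C\Omega_I(t)$ of $h(p)$. The expected number of bits read is at most $n_0+\sum_{j<L}2n_jw_j$. By (4), each term is at most $C\Omega_I(t)/t^2$, and $L\le C\log(2/t)$. ∎

### A.6 Proof of the Main Theorems

#### A.6.1 Proof of Theorem 1

For the upper bound, we may assume that $\lambda_I(\eta)$ is finite. Put $B=\lceil2T\eta^2\log T/c_1\rceil$. If $B\ge T$, the trivial bound $\Pi_T\le T$ suffices. Otherwise $n\le2T/B$, so $n\eta^2\le c_1/\log T$. Apply Proposition 1 with Lemma 1(i), and use $\mathfrak R_n(Q,\mathcal S)\le\mathfrak R_T(Q,\mathcal S)$.

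For the lower bound, we may assume that $\lambda_{I_b}(\eta)>0$, which forces $\eta\le1$. Take $0<\lambda<\lambda_{I_b}(\eta)$ and $\gamma=1/2$. Let $k$ be the least multiple of $r$ that is at least $10\delta^{-2}\log T$, so that $k\le C\eta^{-2}\log T$.

If $k>T$ or $T<16$, then $T\eta^2/\log T\le C$ and the claim holds for small $c$. Otherwise Proposition 3 gives $1+\Pi_T\ge c\min\{\lambda,T/k\}$, using a structure of polynomial size. Let $\lambda\uparrow\lambda_{I_b}(\eta)$. ∎

#### A.6.2 Proof of Theorem 2

The upper bound follows from Lemma 1(i) and Proposition 1 with $\eta=0$ and $B=1$.

For the lower bound, fix $0<\lambda<\lambda_I(0)$ and take $b,\eta$ from Lemma 1(ii). Fix $\gamma$ and put $k=\lceil\sqrt T\rceil$. Condition (2) holds for large $T$, and Proposition 2 yields

$$\liminf_{T\to\infty}\Pi_T(P|Q)\ge c_-\lambda\,\frac{(1-\gamma)^2}{1+\gamma}.$$

Let $\gamma\downarrow0$, and then $\lambda\uparrow\lambda_I(0)$.

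This bound shows that statement 1 implies statement 2. Proposition 1 shows that 2 implies 3, and 3 implies 1 by the definition of the price. ∎

#### A.6.3 Proof of Theorem 3

The function to be simulated is $h=\ell\circ\mu^{-1}$ or $h=\mu\circ\ell^{-1}$. In both cases $\Omega_V(t)$ is within constant factors of $\omega_V(\mu,t)$.

To see this, let $c_\mu$ be the lower slope bound of $\mu$. Put $v_\pm=\mu^{-1}(p\pm u)$, and let $\bar v$ be their midpoint. The second difference of $\mu^{-1}$ at $p$ has absolute value

$$2|\bar v-\mu^{-1}(p)|\le\frac2{c_\mu}|\mu(\bar v)-p|\le\frac1{c_\mu}\,\omega_V(\mu,u/c_\mu).$$

The same argument applies with $\mu$ and $\mu^{-1}$ exchanged, and (4) absorbs the changes of scale. We may therefore compute $\Psi_T(V)$ with $\Omega_V$.

(b) Here $h$ has a Hölder continuous second derivative, with some exponent $\alpha\in(0,1)$. It extends to a function $[0,1]\to(0,1)$ with the same regularity. Theorem 8 of [13] gives an exact simulator for such a function with $\mathbb P_p(N>n)\le Cn^{-1-\alpha/2}$, uniformly in $p$. Hence $\lambda_I(0)<\infty$, and Theorem 2 applies.

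(c) Theorem 2 gives $\lambda_I(0)<\infty$. Lemma 3(i) then gives $\omega_I(\mu,t)=O(t^2)$. This is equivalent to $\mu$ having a Lipschitz derivative [21, Chapter 2, Theorem 9.3].

(a) If $\mu$ is affine, the upper bound follows from (b). Otherwise, Theorem 1 and Lemma 3(ii) give

$$1+\Pi_T\le C\log T\left(1+\frac{\Omega_I(t)}{t^2}+T\Omega_I(t)^2\right)\qquad(1/T\le t\le1).$$

Allowing $t<1/T$ changes the infimum of the bracket by at most a constant factor, by (4) and because $T\Omega_I(1/T)^2\le C$. This proves the upper bound.

For the lower bound, write $\Omega=\Omega_{I_b}$. If $T\Omega(1)<1$, then $\Psi_T(I_b)\le C$ and there is nothing to prove. Otherwise, continuity gives $t\in(0,1]$ with $Tt^2\Omega(t)=1$, so that $\Omega(t)/t^2=T\Omega(t)^2$. Theorem 1 and Lemma 3(i), with $\eta=\Omega(t)/8$, yield

$$1+\Pi_T\ge\frac c{\log T}\left(\frac{\Omega(t)}{t^2}+T\Omega(t)^2\right).$$

Together with $1+\Pi_T\ge1$, this proves the claim. ∎
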